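# Generating Gomory Cutting Planes in Polynomial Time for Bounded Pure Integer Semidefinite Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplex tableau turns any fractional vertex of a rational polyhedron into a violated Chvátal–Gomory cut. A semidefinite relaxation has no tableau, and its extreme points are usually irrational. Çezik and Iyengar left open how to find violated cuts in this setting. We give a deterministic polynomial time algorithm for semidefinite problems in which every variable is integer and has explicit bounds. The point to be separated may be any real point, accessed only by testing rational linear inequalities. A violated cut is found whenever the point is infeasible, is a fractional extreme point, or lies on a face whose affine hull contains no integer point. The running time and the size of the cut are polynomial in the size of the problem data alone, with no assumption of nondegeneracy, strict feasibility or good conditioning. Without access to any optimal solution, we can also compute in polynomial time cuts whose linear programming bound is at least the exact semidefinite bound. The bound is strictly better if the relaxation has a unique, fractional optimum. If continuous variables are allowed, every violated cut may need exponentially many digits.

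## 1 Introduction

Cutting plane methods for integer programming solve a relaxation and then add a valid inequality that its solution violates. When the relaxation is a linear program, Gomory [10] showed that such an inequality can be read from the tableau at any fractional vertex. Mitchell [14] asked what can be done when an interior point method is used, so that no tableau is at hand. He obtained cuts from the dual slacks and from a weighted projection matrix. They are valid before the relaxation has been solved, and they become Gomory's cuts in the limit if it is nondegenerate.

For a linear program, a tableau can always be recovered at some cost. We are concerned with semidefinite relaxations, where there is none to recover. An extreme point may have exponential algebraic degree [15], and it may lie arbitrarily close to an integer point or to the middle of an edge. Çezik and Iyengar [2] extended Chvátal–Gomory cuts to conic problems and noted that no method was known for separating them from fractional points. De Meijer and Sotirov [13] use these cuts successfully on structured problems, but separate only integer points.

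Violated cuts are known to exist. Dadush, Dey and Vielma [4] proved that the Chvátal–Gomory closure of a compact convex set is a rational polytope, and that it meets each face in the closure of that face; see also Dunkel and Schulz [6] and Braun and Pokutta [1]. These arguments use compactness and give no polynomial bound on the cuts. Wei, Xu and Yu [18] study the basic semidefinite relaxation of integer quadratic programming. They show that a rational point outside its closure violates a cut of size polynomial in the input, and that separation is strongly NP-hard. Separating arbitrary points is NP-hard already for polyhedra [7]. The natural goal is therefore Gomory's guarantee, that every fractional extreme point can be cut off efficiently.

We prove this guarantee for pure integer problems with explicit bounds. In section 2 we extend Mitchell's construction to obtain a cut from one Newton system. This works sufficiently near a fractional extreme point, but it gives no uniform bound. Section 3 contains the main result, Theorem 2, which separates every infeasible point and every fractional extreme point in time polynomial in the problem data alone. It also covers every face whose affine hull contains no integer point.

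In section 4 we cut off such an optimal face without computing any point on it. We also obtain a finite cutting plane algorithm that runs in rational arithmetic. Section 5 shows that the main result fails when there are continuous variables. No semidefinite program is ever solved exactly.

The proof draws on several earlier ideas. Approximating an irrational supporting hyperplane by integer ones and lifting cuts from faces are the tools of [1, 4, 6]. Finding an integer equation from a thin convex body goes back to Lenstra [12] and to Grötschel, Lovász and Schrijver [9]. Repeatedly magnifying the residual of an approximation is due to Frank and Tardos [8]. The difficulty in combining them is that each step naturally replaces the current accuracy by a root of itself, which costs exponentially many digits over $n$ steps. We arrange that each step loses only a fixed factor.

### 1.1 Notation

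We consider the problem

$$\min\ c^Tx\quad\text{subject to}\quad A_0+\sum_{i=1}^n x_iA_i\succeq 0,\quad x\in\mathbb Z^n, \tag{ISDP}$$

where $c$ is an integer vector and the $A_i$ are symmetric integer matrices of order $m$. Linear, second order cone and convex quadratic constraints with rational data can be written in this form. We assume throughout that there are **explicit bounds**: for some integer $U\ge1$, each of the functions $U\pm x_i$ is a diagonal entry of the constraint. The feasible region of the relaxation is $K$, and $L$ is the binary length of $A_0,\dots,A_n$. Polynomial time refers to the Turing model.

Put $N=n+1$ and index vectors in $\mathbb R^N$ from zero. With $\bullet$ denoting the trace inner product, define

$$S(z)=\sum_{i=0}^n z_iA_i,\qquad S^*(Y)=(A_i\bullet Y)_{i=0}^n,\qquad C=\{z:S(z)\succeq0\}.$$

Thus $x\in K$ exactly when $(1,x)\in C$. Norms are Euclidean or spectral. Let $\alpha$ be the sum of the absolute values of the entries of all the $A_i$. Then $\alpha\ge 2U$, $\|S(z)\|\le\alpha\|z\|$, and $\|S^*(Y)\|\le\alpha\operatorname{tr}Y$ for $Y\succeq0$.

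A *cut* is a vector $u\in\mathbb Z^N$ such that $u^T(1,x)>-1$ on $K$. It stands for the Chvátal–Gomory inequality $u^T(1,x)\ge0$, which holds at every integer point of $K$. A *certificate* for $u$ is a matrix $Y\succeq0$ with

$$A_i\bullet Y=u_i\quad(1\le i\le n),\qquad A_0\bullet Y<u_0+1 .$$

We write $f(a)=a-\lfloor a\rfloor$, and $e_i$ for a unit vector. For a rational subspace $V$, the orthogonal projection onto $V$ is $P_V$, and $\det V$ is the determinant of the lattice $V\cap\mathbb Z^N$. We use the standard facts that $\det V\ge1$ and $\det V^\perp=\det V$.

## 2 Cutting planes from an interior point

Let $x$ be an iterate with $X=S(1,x)\succ0$. An interior point method forms

$$g_i=\operatorname{tr}(X^{-1}A_i),\qquad H_{ij}=\operatorname{tr}(X^{-1}A_iX^{-1}A_j),\qquad 1\le i,j\le n .$$

The Dikin ellipsoid $\{x+h:h^THh\le1\}$ lies in $K$. Let $r$ be the length of its longest semiaxis.

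**Theorem 1** *Suppose $x_j$ is at distance $\phi>0$ from the nearest integer. Put $t=1/(8m)$ and assume $r(\sqrt n+1/\phi)\le t$. There is an integer $0\le k\le1/\phi$ for which $\pi=\lfloor tg\rfloor+ke_j$ satisfies $1/4<f(\pi^Tx)\le3/4$. For any such $k$, the vector $(-\lceil\pi^Tx\rceil,\pi)$ is a cut, and $x$ violates it by at least $1/4$.*

**Proof:** Increasing $k$ by one moves $\pi^Tx$ by $\phi\le1/2$ modulo one, always in the same direction, so a suitable $k$ exists. Solve $Hh=\pi-tg$ and put

$$Y=tX^{-1}+X^{-1}\Big(\sum_i h_iA_i\Big)X^{-1}. \tag{1}$$

Then $A_i\bullet Y=\pi_i$ for $i\ge1$. Also $X^{1/2}YX^{1/2}=tI+F$, where $F$ has Frobenius norm $(h^THh)^{1/2}\le r\|\pi-tg\|\le t$. Hence $Y\succeq0$ and

$$A_0\bullet Y+\pi^Tx=X\bullet Y\le2mt=1/4 .$$

Therefore $A_0\bullet Y<-\lfloor\pi^Tx\rfloor$, and $Y$ is a certificate. □

Equation (1) combines Mitchell's two constructions. On the central path its first term is a multiple of the dual iterate. For diagonal matrices its second term is his weighted least squares multiplier.

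If the iterates converge to an extreme point then $r\to0$, since otherwise the limit would be the midpoint of a segment in $K$. So Theorem 1 eventually applies if the limit is fractional. However, $r$ may decrease very slowly, $\phi$ may be tiny, and $\pi$ grows with $g$. The next section removes all dependence on these quantities.

## 3 Gomory cutting planes from an arbitrary point

Let $\bar x\in\mathbb R^n$ and $\bar z=(1,\bar x)$. We assume only a *sign oracle*, which returns the sign of $a^T\bar z$ for a given rational vector $a$. This is the ability to test whether a proposed cut is violated. For rational $\bar x$ the oracle is ordinary arithmetic.

**Theorem 2** *Assume (ISDP) has explicit bounds. There is a deterministic algorithm which, given the data and a sign oracle for $\bar x$, runs in time polynomial in $L$ and returns one of the following.*

1. *A cut $u$ violated by $\bar x$, with a rational certificate. Moreover $\|u\|\le T$, where $T$ depends only on the data and $\log T=O(mn^4(n+\log\alpha))$.*
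2. *An integer point $\hat x$ such that $\bar x+\lambda(\hat x-\bar x)\in K$ for all $\lambda$ in an open interval containing zero.*

*In particular, a cut is returned if $\bar x\notin K$, if $\bar x$ is a fractional extreme point of $K$, or if $\bar x$ lies on a face of $K$ whose affine hull contains no integer point.*

The algorithm works in stages. A stage collects *rows*, which are linearly independent cuts that are almost valid for $K$ and almost tight at $\bar z$. They take the place of the nonbasic constraints of a tableau. When no further row is found, we show that the subspace on which the rows vanish is spanned by points of $C$. The next stage magnifies the deviation of $\bar z$ from this subspace and starts again. If no stage finds a violated cut, we apply Gomory's construction to the rows of the first stage.

We use the following constants, each defined in terms of earlier ones:

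$$\begin{array}{llll}
\epsilon=1/(2^{N+3}NU), & G=2^{N^2+2}\epsilon^{-N}, & D=(3G)^N, & Q=GD,\\[2pt]
\rho=\epsilon/(2Q), & \sigma=\rho/(16N^2), & \kappa=2NQ^2/\sigma, & R=(3\kappa)^N,\\[2pt]
M=(\alpha R)^m, & \eta=1/(2\kappa M), & \Gamma=32N\alpha MR, & B=6\alpha Q^2\Gamma/(\rho\epsilon\eta),
\end{array}$$

$$\delta_k=(8DB)^{k-N-1}\quad(0\le k\le N),\qquad T=2^{N+1}\alpha/\delta_0 .$$

They are rational numbers with $O(mn^4(n+\log\alpha))$ digits. Note that $B\delta_k\le1/(8D)$ for every $k$.

### 3.1 Rounding

We say that $w\in\mathbb Q^N$ has *error at most* $\theta$ if we know a rational $Y\succeq0$ with $\|w-S^*(Y)\|\le\theta$. Errors add under nonnegative combinations, and every $w$ has error at most $\|w\|$.

**Lemma 1** *Suppose $w$ has error at most $2^{N+1}\epsilon$, the entries $w_1,\dots,w_n$ are integers, and $f(w_0)\le1/2$. Then $\lfloor w\rfloor$ is a cut, and a certificate can be written down.*

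**Proof:** Let $r=w-S^*(Y)$. For each $i\ge1$, add $|r_i|$ to the diagonal entry of $Y$ that corresponds to $U+\operatorname{sign}(r_i)x_i$. The resulting matrix $Y'$ has $A_i\bullet Y'=w_i$ for $i\ge1$. Also $A_0\bullet Y'\le w_0+NU\|r\|\le w_0+1/4<\lfloor w_0\rfloor+1$. □

An *anchor* for a rational subspace $V$ is an integer vector $y\in V^\perp$ such that $y+h\in C$ whenever $h\in V^\perp$ and $\|h\|\le1$. Taking inner products of these points with $S^*(Y)$ gives

$$\|P_{V^\perp}S^*(Y)\|\le y^TS^*(Y)\qquad\text{for all }Y\succeq0. \tag{2}$$

Stage $j$ receives a rational subspace $V$ with $P_V\bar z\ne0$ and an anchor $y$, satisfying

$$\dim V\le N-j,\qquad\det V\le(3G)^j,\qquad\|y\|+1\le(3\kappa)^j. \tag{3}$$

In particular $j\le N-1$. Stage 0 receives $V=\mathbb R^N$ and $y=0$.

The stage begins by finding a rational $d\in V$ such that, for some positive multiple $d^*$ of $P_V\bar z$,

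$$1/2\le\|d\|\le1,\qquad\|d-d^*\|\le\delta_0/T. \tag{4}$$

The coordinates of $P_V\bar z$ are rational linear forms in $\bar z$. We can therefore use the oracle to find the one of largest absolute value, and to approximate the ratios of the others to it by bisection. Projecting onto $V$ and rescaling gives $d$.

During the stage we hold linearly independent rows $u^1,\dots,u^k\in V\cap\mathbb Z^N$, starting with $k=0$. Put

$$W=\operatorname{span}\{u^1,\dots,u^k\},\quad E=V\cap W^\perp,\quad\Lambda=P_E(V\cap\mathbb Z^N),\quad\delta=\delta_k .$$

The lattice $\Lambda$ has determinant $\det V/\det W\le D$. We maintain three conditions.

- (R1) Row $u^i$ has error at most $2^{i+1}\epsilon$ and norm at most $2^i\alpha/\delta_0$.
- (R2) $\sum_i|d^Tu^i|\le\delta$ and $\|P_Wd\|\le\delta$.
- (R3) $\det W\le3G\det V$, so that $\det W\le D$.

By (R2), $W\neq V$. Hence $E\ne\{0\}$ and $k\le N-1$.

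A *candidate* is a rational $w\in V$ with $P_Ew\in\Lambda$, error at most $4\epsilon$, and norm at most $2\alpha/\delta_0$. Given a candidate, find an integer vector of $V$ with the same projection onto $E$, and write it as $w+\sum_i\lambda_iu^i$. Then

$$[w]=w+\sum_{i=1}^k f(\lambda_i)u^i$$

is an integer vector of $V$. It satisfies (R1) with $i=k+1$, so it is a cut by Lemma 1, and its norm is at most $T$. By (R2),

$$|d^T[w]-d^Tw|\le\delta. \tag{5}$$

If $d^T[w]<-\delta$, then $[w]^Td^*<0$ by (4). Since $[w]\in V$, this cut is violated by $\bar x$, and the algorithm stops with it.

A *pair* consists of two candidates $w,w'$ such that, with $p=P_Ew$,

$$0<\|p\|\le\max\{1,3G\det\Lambda\},\qquad\|P_Ww\|\le B,\qquad|d^T(w+w')|\le B\delta. \tag{6}$$

**Lemma 2** *A pair yields either a violated cut or a new row for which (R1)–(R3) hold.*

**Proof:** We are done unless both $d^T[w]$ and $d^T[w']$ are at least $-\delta$. Their sum is at most $(B+2)\delta$, so $|d^T[w]|\le(B+3)\delta$. Take $u^{k+1}=[w]$. The first part of (R2) then holds with $\delta_{k+1}=8DB\delta$.

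The new span $W'$ is the orthogonal sum of $W$ and the line through $p$. The lattice generated by $W\cap\mathbb Z^N$ and $[w]$ has determinant $\|p\|\det W$, so

$$1\le\det W'\le\|p\|\det W\le\max\{\det W,\ 3G\det V\}.$$

This proves (R3), and it shows that $\|p\|\ge1/D$. By (5) and (6),

$$|d^Tp|\le|d^Tw|+\|P_Ww\|\,\|P_Wd\|\le(2B+4)\delta .$$

Thus $\|P_{W'}d\|\le\delta+D(2B+4)\delta\le\delta_{k+1}$. □

Candidates come from simultaneous approximation. We demand high accuracy only in the direction $d$, so that the multiplier $q$ grows only linearly with that accuracy.

**Lemma 3** *Given a rational $v\in E$ and a rational $0<\tau\le1$, we can find in polynomial time an integer $q$ and a vector $p\in\Lambda$, not both zero, such that $r=p-qv$ satisfies*

$$0\le q\le G\det\Lambda/\tau\le Q/\tau,\qquad\|r\|\le\epsilon,\qquad|d^Tr|\le\tau .$$

**Proof:** Choose a rational $Q'$ between $G\det\Lambda/(2\tau)$ and $G\det\Lambda/\tau$. Equip $\mathbb Z\times\Lambda$ with the squared norm

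$$(q/Q')^2+\|r\|^2/\epsilon^2+(d^Tr)^2/\tau^2 .$$

With $l=\dim E$, this lattice has rank $l+1$ and determinant at most $2\det\Lambda/(Q'\epsilon^l\tau)\le2^{-N^2}$. Basis reduction [11] finds a nonzero vector of length at most $2^{l/4}$ times the $(l+1)$st root of the determinant. That length is at most one. Change the sign if $q<0$. □

We record two observations about the output.

- (a) If $q=0$, then $w=p$ and $w'=-p$ form a pair.
- (b) If $\tau=1$ and $1\le\|v\|\le2$, then $p$ satisfies the first condition in (6). This is clear when $q=0$, and otherwise $1-\epsilon\le\|p\|\le3q$.

### 3.2 Using the width of a section

The first of our two tests examines the convex body

$$\Sigma=\{s\in E:\ \|s\|\le1,\ S(y+s)\succeq-\eta I\}.$$

It contains the ball of radius $\eta/\alpha$ in $E$ about the origin, whether or not $K$ has an interior point.

**Lemma 4** *In polynomial time we can find either a pair, or a point $\bar s$ such that $\Sigma$ contains the ball of radius $\sigma$ in $E$ about $\bar s$.*

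**Proof:** Symmetric Gaussian elimination gives a separation routine for $\Sigma$. By [9, Theorem 4.6.1], we can find an ellipsoid containing $\Sigma$ which lies inside $\Sigma$ when shrunk about its center by the factor $(l+1)\sqrt l\le2N^2$, where $l=\dim E$. If all its semiaxes have length at least $\rho/8$, its center is the required point.

Otherwise we obtain a rational $v\in E$ with $1\le\|v\|\le2$ along which $\Sigma$ has width at most $\rho/2$. Since $0\in\Sigma$, we have $|v^Ts|\le\rho/2$ on $\Sigma$. The origin is strictly feasible, so duality gives

$$\max_{s\in\Sigma}\,(\mp v^Ts)=\min_{Y\succeq0}\ \big\{\,y^TS^*(Y)+\eta\operatorname{tr}Y+\|P_ES^*(Y)\mp v\|\,\big\}. \tag{7}$$

All three terms on the right are nonnegative, so we may restrict to $\operatorname{tr}Y\le1/\eta$. We are then minimizing a convex Lipschitz function over a body with known inner and outer balls. This can be done to accuracy $\rho/2$ in polynomial time, by the ellipsoid method [9, Theorem 4.3.13] or an interior point method [5]. We obtain rational matrices $Y^\pm\succeq0$ with value at most $\rho$ in (7).

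Put $a^\pm=\pm v+P_WS^*(Y^\pm)$. By (2), these vectors have error at most $\rho$. Also $\|P_Wa^\pm\|\le\alpha\rho/\eta$. Apply Lemma 3 to $v$ with $\tau=1$, and set

$$w=qa^++r,\qquad w'=qa^--r .$$

Their projections onto $E$ are $p$ and $-p$. Their errors are at most $Q\rho+\epsilon\le2\epsilon$. Their projections onto $W$ have norm at most $\alpha/\eta$, so their norms are at most $3Q+\alpha/\eta\le B\le 1/\delta_0$. Finally $w+w'\in W$, so $|d^T(w+w')|\le2\alpha\delta/\eta\le B\delta$. With observation (b), this shows that they form a pair. □

### 3.3 Using the constraints

The second test checks, by exact elimination, the $2N$ conditions

$$S(y+\rho d\pm\Gamma\delta P_Ee_i)\succeq-\delta I,\qquad i=0,\dots,n. \tag{8}$$

**Lemma 5** *If one of the conditions (8) fails, we can find a pair or a violated cut in polynomial time.*

**Proof:** Elimination produces a rational $Y\succeq0$ of trace one that exhibits the failure. Let $a=P_VS^*(Y)$ and $\theta=y^TS^*(Y)\ge0$. Then $\|a\|\le\alpha$, the vector $a$ has error at most $\theta$ by (2), and

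$$\theta+\delta<-\rho\,d^Ta+\Gamma\delta\|P_Ea\|. \tag{9}$$

*Case 1: $-\rho\,d^Ta\ge\Gamma\delta\|P_Ea\|$.* Here $\theta+\delta<-2\rho\,d^Ta$. The vector $a_1=a/|d^Ta|$ has $d^Ta_1=-1$, error at most $2\rho$, and norm at most $2\alpha\rho/\delta$.

Apply Lemma 3 to $P_Ea_1$ with $\tau=1$. If $q=0$, use observation (a). Otherwise $w=qa_1+r$ has error at most $2\epsilon$ and norm at most $2\alpha/\delta_0$, so it is a candidate. By (5), $d^T[w]\le-1+\epsilon+\delta<-\delta$, and $[w]$ is a violated cut.

*Case 2: $-\rho\,d^Ta<\Gamma\delta\|P_Ea\|$.* Now (9) gives

$$\theta+\delta<2\Gamma\delta\|P_Ea\|,\qquad\rho|d^Ta|\le\Gamma\delta\|P_Ea\|,\qquad\|P_Ea\|>1/(2\Gamma).$$

Let $a_1$ be a positive rational multiple of $a$ with $5/4\le\|P_Ea_1\|\le3/2$. It has error at most $3\Gamma\delta$ and norm at most $3\alpha\Gamma$, and $|d^Ta_1|\le3\Gamma\delta/(2\rho)$.

Let $a_2$ be the projection of $a_1$ orthogonal to $d$. Then $\|a_2-a_1\|\le3\Gamma\delta/\rho\le1/4$. Put

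$$v=P_Ea_2,\qquad\tau=6Q^2\Gamma\delta/(\rho\epsilon)\le B\delta\le1 .$$

We have $1\le\|v\|\le2$, and $a_2$ has error at most $6\Gamma\delta/\rho=\epsilon\tau/Q^2$.

Apply Lemma 3 twice. The vector $v$ with accuracy $1$ gives $q,p,r$. The vector $Qv$ with accuracy $\tau$ gives $q',p',r'$. If $q'=0$, use observation (a). Otherwise set

$$w=qa_2+r,\qquad w'=(q'Q-q)a_2+r'-r .$$

Their projections onto $E$ are $p$ and $p'-p$. Both coefficients of $a_2$ lie in $[0,Q^2/\tau]$. The errors are therefore at most $3\epsilon$, and the norms are at most $3\alpha\Gamma Q^2/\tau+2\epsilon\le2\alpha/\delta_0$.

Also $\|P_Ww\|\le3\alpha\Gamma Q\le B$. Since $d^Ta_2=0$, we have $|d^T(w+w')|=|d^Tr'|\le\tau\le B\delta$. With observation (b), this shows that they form a pair. □

### 3.4 Passing to the next stage

A stage repeats the two tests, adding a row by Lemma 2 each time a pair is found. After at most $N$ repetitions, either a violated cut has been returned, or Lemma 4 supplies a ball and all the conditions (8) hold. In the latter case we call the stage *complete*.

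So far all our information about $C$ is approximate. The next lemma makes it exact, using the integrality of the data.

**Lemma 6** *When stage $j$ is complete, we can find in polynomial time an anchor $y'$ for $W$ with $\|y'\|+1\le(3\kappa)^{j+1}$. Moreover, for $\theta\ge0$,*

$$z\in W^\perp,\quad S(z)\succeq-\theta I\qquad\Longrightarrow\qquad z+M\theta y'\in C. \tag{10}$$

**Proof:** If $z$ is an integer vector with $\|z\|\le R$, then every nonzero eigenvalue of $S(z)$ has absolute value at least $1/M$. Indeed, the product of the nonzero eigenvalues is a nonzero integer, and each has absolute value at most $\alpha R$.

We have $W^\perp=V^\perp\oplus E$. A point of $W^\perp$ within distance $\sigma$ of $2y+\bar s$ can be written as $(y+h)+(y+s)$, where $h\in V^\perp$, $\|h\|\le1$ and $s\in\Sigma$. The matrix $S$ at such a point is therefore $\succeq-\eta I$.

Let $b_1,b_2,\dots$ be a reduced basis of $W^\perp\cap\mathbb Z^N$. By [11], $\prod_i\|b_i\|\le2^{N^2}\det W$. Each factor is at least one, so $\|b_i\|\le Q$. By Cramer's rule and Hadamard's inequality, a unit vector of $W^\perp$ has coordinates of absolute value at most $2^{N^2}$ in this basis. The convex hull of the points $\pm Qb_i$ thus contains the unit ball of $W^\perp$.

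Round the coordinates of $\kappa(2y+\bar s)$ in this basis to obtain a lattice point $y'$. Each integer point $z=y'\pm Qb_i$ lies within $NQ+Q^2\le\kappa\sigma$ of $\kappa(2y+\bar s)$. Hence

$$\|z\|+1\le3\kappa(\|y\|+1)\le(3\kappa)^{j+1}\le R,\qquad S(z)\succeq-\kappa\eta I=-I/(2M).$$

By the eigenvalue bound, $S(z)\succeq0$. So $y'$ is an anchor for $W$, and it obeys the same bound on its norm.

To prove (10), take a nonzero $z\in W^\perp$. The two matrices $S(y')\pm S(z)/\|z\|$ are positive semidefinite. A vector in the kernel of $S(y')$ therefore lies in the kernel of both, and so in that of $S(z)$. On the orthogonal complement of this kernel we have $S(y')\succeq I/M$. This gives (10). □

If $P_W\bar z=0$, the stages end. Otherwise stage $j+1$ receives $W$ and $y'$. These satisfy (3), because $W\ne V$ and (R3) holds. There are at most $N$ stages.

**Lemma 7** *Suppose every stage is completed. Then at the end of each stage,*

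$$2y+\rho d^*+h\in C\qquad\text{for all }h\in W^\perp\text{ with }\|h\|\le\Gamma\delta/(4N). \tag{11}$$

**Proof:** Let $\hat d=P_Ed^*$. By (4) and (R2), $\|P_Wd^*\|\le2\delta$ and $\|\hat d-d\|\le3\delta$. We first show that

$$2y+\rho\hat d+h\in C\qquad\text{for all }h\in W^\perp\text{ with }\|h\|\le\Gamma\delta/(2N). \tag{12}$$

Put $h'=h-4\alpha M\delta y'$, so that $\|h'\|\le\Gamma\delta/N\le1$. The vector $s=P_Eh'$ lies in the convex hull of the points $\pm\Gamma\delta P_Ee_i$. From (8) we get $S(y+\rho\hat d+s)\succeq-4\alpha\delta I$. Then (10) gives

$$y+\rho\hat d+s+4\alpha M\delta y'\in C .$$

Adding $y+P_{V^\perp}h'\in C$ proves (12).

We now use backward induction on the stages. In the last stage $d^*=\hat d$, and (11) follows from (12).

In an earlier stage, $P_Wd^*=\lambda d^{**}$ with $\lambda>0$, where $d^{**}$ is the vector $d^*$ of the next stage. Since $\|d^{**}\|\ge1/4$, we have $\lambda\le8\delta$. Hence $\|2\lambda y'\|\le16R\delta\le\Gamma\delta/(4N)$. Write

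$$2y+\rho d^*+h=\big(2y+\rho\hat d+h-2\lambda y'\big)+\lambda\big(2y'+\rho d^{**}\big).$$

The first term is in $C$ by (12), and the second by induction. □

### 3.5 Proof of Theorem 2

Suppose no stage returns a violated cut. From now on $W$, $\delta$, $d^*$ and the rows refer to the end of stage 0, in which $y=0$ and $d^*$ is a positive multiple of $\bar z$. By Lemma 7,

$$\bar z+h\in C\qquad\text{for all sufficiently small }h\in W^\perp. \tag{13}$$

In particular $\bar x\in K$. Consider the equations

$$(u^i)^T(1,x)=0,\qquad i=1,\dots,k .$$

Using the Hermite normal form [17, Chapters 4 and 5], we find in polynomial time one of two things. The first is an integer solution $\hat x$. The second is a rational combination $w=\sum_i\lambda_iu^i$ in which $w_1,\dots,w_n$ are integers and $w_0$ is not.

In the first case, take $h=\mu(1,\hat x)$ in (13) and divide by $1+\mu$. This shows that $\bar x+\frac{\mu}{1+\mu}(\hat x-\bar x)\in K$ for all small $\mu$ of either sign, which is the second outcome of the theorem.

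In the second case, multiply $w$ by an integer so that $1/3\le f(w_0)\le1/2$. Then replace each $\lambda_i$ by $f(\lambda_i)$, which changes $w$ by an integer vector. By (R1), $w$ has error at most $2^{N+1}\epsilon$. So $u=\lfloor w\rfloor$ is a cut by Lemma 1, and $\|u\|\le T$.

Since $\bar x\in K$, we have $\|\bar z\|\le NU$, so $\bar z$ is at most $4NU$ times $d^*$. By (R1), (R2) and (4), $\sum_i|(u^i)^Td^*|\le2\delta$. Therefore

$$u^T\bar z=w^T\bar z-f(w_0)\le8NU\delta-1/3<0,$$

which is the first outcome.

It remains to bound the running time. The tests are applied at most $N^2$ times in all. Their inputs are the data, the constants, the vector $d$, and integer rows and anchors of norm at most $T$. All of these have size polynomial in $L$, uniformly over the run.

The only other objects carried forward are the matrices that witness the errors of the rows. Each is a combination of earlier ones and a newly computed one, with coefficients of polynomial size. Their denominators and magnitudes gain only polynomially many digits at each step.

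Finally, in the second outcome $\bar x\in K$, and $\hat x$ lies in the affine hull of every face containing $\bar x$. This proves the last assertion. □

The bound $T$ does not depend on the point, so we obtain the following.

**Corollary 1** *If (ISDP) has explicit bounds, the cuts of norm at most $T$ define a polytope that lies inside $K$ and contains no fractional extreme point of $K$.*

Thus one round of cuts of polynomial size makes the semidefinite constraint redundant.

## 4 Using the objective function

Let $v_{SDP}$ be the optimal value of the relaxation. If it is safely fractional, rounding up an approximate dual bound gives a cut, as in [14]. If it is an integer or extremely close to one, approximate solutions do not reveal what to do. Nor do they provide a sign oracle for an optimal point. We now show that no such oracle is needed.

For a list of cuts that includes the bounds, let $v_{LP}$ be the minimum of $c^Tx$ subject to the list alone. The minimum over an empty set is $+\infty$.

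**Theorem 3** *Assume (ISDP) has explicit bounds. In time polynomial in $L$ and the size of $c$, we can compute a list of cuts for $K$, with certificates. Either the list has no real solution, or we also obtain a rational point $x^*\in K$ with $c^Tx^*\le v_{LP}$. In particular $v_{LP}\ge v_{SDP}$. The inequality is strict if $K\ne\emptyset$ and the affine hull of the optimal face contains no integer point.*

**Proof:** Call a rational point *accepted* if the algorithm of Theorem 2 gives the second outcome for it. Start the list with the bounds.

By [9, Theorem 6.4.1], there is a deterministic polynomial algorithm that decides whether a polyhedron is empty, given a separation oracle and a bound on the size of its inequalities. For a rational $\gamma$, run this algorithm with the following oracle. A point with $c^Tx>\gamma$ is separated by $c^Tx\le\gamma$. Any other point is passed to Theorem 2. If a cut results, it is returned and added to the list. If the point is accepted, the run is stopped.

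Suppose the run is never stopped. The answers are then correct both for the empty set and for the polyhedron defined by the returned inequalities. The algorithm must declare the first to be empty, so the second is empty too. Hence every run yields either an accepted point with $c^Tx\le\gamma$, or a list with $v_{LP}>\gamma$.

First take $\gamma=U\|c\|_1$. If no point is accepted, the list has no solution. Otherwise use bisection to find $\gamma^-<\gamma^+$ with $\gamma^+-\gamma^-<T^{-2n}$, such that $v_{LP}>\gamma^-$ and some accepted point has value at most $\gamma^+$.

If $v_{LP}\ge\gamma^+$, we are done. If not, run once more with $\gamma=v_{LP}$. Either this gives the required point, or $v_{LP}$ increases. A finite value of $v_{LP}$ has denominator at most $T^n$, by Hadamard's inequality. Any increase is therefore at least $T^{-2n}$, and takes $v_{LP}$ past $\gamma^+$.

If $v_{LP}=v_{SDP}<\infty$, the accepted point $x^*$ is optimal for the relaxation. By Theorem 2, the affine hull of the optimal face then contains an integer point. □

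The techniques of [9] already allow one to find a point of $K$ or to exclude integer points, by restricting successively to lattice hyperplanes. The new feature of Theorem 3 is that the proof of the bound is a single round of cuts. In a branch and cut method, any node that the exact semidefinite bound would prune can thus be pruned in polynomial time with such a proof.

We can also run Gomory's algorithm on (ISDP). Begin with the bounds and repeat the following steps.

1. Find the point $\bar x$ that lexicographically minimizes $(c^Tx,x_1,\dots,x_n)$ over the current linear inequalities. If there is none, stop.
2. Apply Theorem 2 to $\bar x$ and the original set $K$. If a cut is returned, add it and go to step 1.
3. If $\bar x$ is integer, stop. Otherwise add Gomory's cut for the first fractional component of $(c^T\bar x,\bar x)$, using a lexicographically optimal basis, and go to step 1.

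**Theorem 4** *If (ISDP) has explicit bounds, this algorithm solves it in finitely many iterations. The first $t$ iterations take time polynomial in $t$, $L$ and the size of $c$. Whenever step 3 is reached, $\bar x$ is the exact lexicographic optimum of the current semidefinite relaxation.*

**Proof:** At step 3 we have $\bar x\in K$. This gives the last assertion, and shows that an integer $\bar x$ is optimal. Step 2 never adds the same cut twice, and there are finitely many integer vectors of norm at most $T$.

Suppose the first fractional component is $\ell_j$, preceded by the integers $\ell_0,\dots,\ell_{j-1}$. Gomory's cut forces the corresponding components of all later solutions to be lexicographically at least $(\ell_0,\dots,\ell_{j-1},\lceil\ell_j\rceil)$; see [10] and [17, section 23.8]. No such integer sequence occurs twice, and the bounds allow only finitely many.

A Gomory cut combines $n$ existing inequalities with multipliers in $[0,1)$ and rounds the constant term. After $t$ iterations, all the inequalities therefore have norm at most $(n+1)^tT$. The bound on the time follows. □

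Finite termination alone can also be achieved by outer approximation at integer points, or by the lexicographic inequalities of Conforti et al. [3], which require exact optimization over the relaxation. The algorithm above uses only Chvátal–Gomory cuts and rational arithmetic, yet it takes each tableau cut at an exact semidefinite optimum.

## 5 Continuous variables

If some variables are continuous, cuts on the integer variables are defined using the projection of the relaxation. The eigenvalue bound in Lemma 6 then no longer applies, and the conclusion of Theorem 2 is false. The following example uses the repeated squaring construction of Khachiyan (see [16]).

**Theorem 5** *For each $k\ge1$ there is a bounded semidefinite relaxation of size polynomial in $k$, with two integer and $k+1$ continuous variables, that has the following property. Its projection onto the integer variables has the extreme point $(1/2,0)$, and every cut for the projection violated by this point has a coefficient larger than $2^{2^k}$.*

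**Proof:** Bound all variables by 3 in absolute value, and impose

$$10w_0=2x_1-1,\qquad w_i\ge w_{i-1}^2\quad(1\le i\le k),\qquad x_2\ge w_k .$$

Each quadratic constraint is a matrix inequality of order two. The projection is the part of the box in which $x_2\ge((2x_1-1)/10)^{2^k}$. The point $(1/2,0)$ is the unique minimizer of $x_2$ on this set, which also contains $(-2,\theta)$ and $(3,\theta)$ for $\theta=2^{-2^k}$.

A violated cut $u$ has $-1<u_0+u_1/2<0$. So $u_0+u_1/2=-1/2$ and $|u_1|\ge1$. At one of the two points just named, the definition of a cut gives

$$-1/2-5/2+u_2\theta>-1 .$$

Hence $u_2>2/\theta$. □

## 6 Conclusions

For pure integer semidefinite problems with explicit bounds, Gomory's separation guarantee holds without a tableau. Every fractional extreme point, rational or not, violates a cut that can be found in polynomial time by testing linear inequalities at the point. Cuts of polynomial size are enough to imply the semidefinite constraint, and a bound at least as strong as the exact semidefinite bound can be computed and certified with them. The only semidefinite programs solved along the way are strictly feasible ones, and they are solved approximately.

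The constants in section 3 were chosen for ease of proof, and we make no claim that the algorithm is fast in practice or that its cuts are deep. The cut of Theorem 1 requires only one solve with the Newton matrix and is the natural one to try first. Theorem 5 rules out an extension to arbitrarily many continuous variables. We do not know whether Theorem 2 remains true when their number is fixed.
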